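\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MV}{MV}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Deep Supervision Does Not Induce Deep Neural Collapse:\\ The Energy Law of Multi-Binary ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear classifier that detects $I$ bits at once is optimal when its features collapse to a hypercube. This form of neural collapse (NC) has been used to supervise hidden layers with fixed orthogonal classifiers. However, the optimum of the resulting deep nonlinear problem has been unknown. We determine its energy, that is, its weight-decay cost, for ReLU networks of unrestricted width, for every depth $L$, feature dimension $d$ and placement of the auxiliary classifiers. The bounds match up to universal constants, apart from a logarithmic correction in one exponent. When $L\le I\le d$, the energy is $\Theta(I)$ without deep supervision and $\Theta(I\log L)$ when every layer is supervised, whereas collapse at every layer costs $(L+1)I$. Consequently, wherever the classifiers are placed, only an $O(\log\log L/\log L)$ fraction of the layers of a near-optimal network can be even approximately collapsed. Pulse-amplitude modulation attains the optimal order instead. When $d$ is small, the energy grows exponentially at twice the rate that a packing argument predicts. The proof of this converse rests on a sharp B\'ezout-type inequality for ReLU networks, which bounds the sum of the Jacobian determinants over all regular preimages of a point by the weights alone.
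\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{neural} receiver recovers a block of bits from one received signal \cite{ye}, and therefore solves many binary classification problems with one shared feature vector. The geometry of such features is the subject of neural collapse (NC) \cite{papyan}. If the optimal geometry is known in advance, the classifier can be fixed rather than trained. This is attractive in federated learning (FL), where a common fixed classifier gives all clients the same target \cite{fedetf}.

Xu, Zhou and Li \cite{xu} identified this geometry for $I$ uniformly distributed bits. In the layer-peeled model \cite{fang} with feature dimension $d\ge I$, the optimal classifiers are orthogonal and the features are the vertices of a hypercube. They then used deep supervision (DS) \cite{lee} to attach a second fixed orthogonal classifier to an earlier layer, expecting that layer to collapse too and thus to agree across clients. Their theorem covers one linear layer. It leaves open whether the hypercube is optimal inside a deep network, whether DS can make it optimal, and what happens when there are fewer features than bits.

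We answer these questions for the deep layer-peeled model with ReLU activations. There are three contributions.
\begin{itemize}[leftmargin=15pt]
\item[1)] We determine the order of the least energy needed to detect $I$ bits under any pattern of DS (Theorem \ref{thm:law}). With enough features and $L\le I$, it is $I$ times the number of dyadic scales of depth that contain a classifier. It is attained by networks that carry many bits in each neuron.

\item[2)] We determine the price of collapse (Theorem \ref{thm:price}). If the collapsed layers cut the depth into proportions $p_1,p_2,\ldots$, the least energy has order $I$ times the exponential of their entropy. Hence no pattern of DS makes more than a vanishing fraction of the layers collapse at the optimum (Corollary \ref{cor:few}).

\item[3)] We prove a B\'ezout-type inequality for ReLU networks of any width and depth (Theorem \ref{thm:bezout}). It leads to a converse (Theorem \ref{thm:narrow}) showing that each additional bit per dimension asymptotically multiplies the product of the squared norms by $16$. The minimum distance of the features accounts only for a factor of $4$.
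\end{itemize}

\subsection{Related Works}
Last-layer NC with several labels per sample is studied in \cite{xu,pal,ma}. A linear classifier with $d<I$ cannot produce all label sequences \cite{grivas}. For one-hot labels and the square loss, deep NC is optimal with two layers \cite{tirer} or two classes \cite{suk23}. S\'uken\'ik, Lampert and Mondelli \cite{suk24}, whose work is the closest to ours, constructed low-rank solutions that beat it with more layers and classes. Their comparison gives no matching lower bound and does not involve DS. The effect of depth on NC is examined further in \cite{garrod}. The low-rank bias of depth is established in \cite{timor,jacot}, where the task is fixed and the depth grows. Our bounds are uniform in both the depth and the size of the task.

Several ingredients are borrowed. Amplification through low-rank layers appears in \cite{timor,suk24}, and packing many bits into one neuron is standard in expressivity results such as \cite{vardi}. Covering a network layer by layer follows \cite{bartlett}, and the summation over classifiers adapts a classical proof of Carleman's inequality \cite{hlp}. For scalar inputs, the link between weight norms and second derivatives is due to \cite{savarese}; see \cite{nakhleh} for deep norm-controlled classes. The tropical description of ReLU networks is from \cite{zhang}, and counting polyhedral intersections by mixed volumes is from \cite{huber}. The nearest-point argument behind Theorem \ref{thm:narrow} is modeled on Dudley's approximation of convex bodies \cite{dudley}. We are not aware of an earlier version of Theorem \ref{thm:bezout} in dimension above one.

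\subsection{Organizations}
Section \ref{sec:model} formulates the problem and states the results on energy and collapse. Section \ref{sec:bezout} presents the B\'ezout inequality, the converse for narrow features and an application to signal detection. Section \ref{sec:conc} concludes. The proofs are in the appendices.

\section{Deep Supervised Multi-Binary Classification}\label{sec:model}
This section defines the model and its collapsed solutions, and then compares them with the optimum. Throughout, $c$ and $C$ are positive universal constants whose values may change from line to line. The symbol $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\Var(x)=\E\|x-\E x\|^2$.

\subsection{Problem Description}
Let the label $s$ be uniform on $\{-1,1\}^I$. Each label has a free feature $h_0(s)\in\R^d$, which stands for the output of a backbone. It is followed by $L$ layers,
\begin{equation}\label{eq:net}
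h_o=\sigma(\W_oh_{o-1}+b_o),\quad 1\le o<L,\qquad f_L=\W_Lh_{L-1}+b_L\in\R^I,
\end{equation}
where $\sigma$ is the ReLU and the hidden widths are arbitrary. Biases are not penalized. The \emph{energy} is the quantity that weight decay acts on,
\begin{equation}
\En=\sum_{o=0}^LF_o^2,\qquad F_0^2=\E\|h_0(s)\|^2,\qquad F_o=\|\W_o\|\quad(o\ge1).
\end{equation}

Let $\A\subseteq\{1,\ldots,L\}$, with $L\in\A$, be the set of supervised layers. Each hidden layer $o\in\A$ carries an auxiliary classifier $f_o=\mathbf U_oh_o+c_o$, where $\mathbf U_o$ has $I$ orthonormal rows. These are the NC weights of \cite{xu}, and they cost no energy. We study the hard-margin problem
\begin{equation}\label{eq:problem}
\En^*=\inf\ \En\qquad{\rm s.t.}\quad s_if_{o,i}(s)\ge1\quad\text{for all } s,\ i \text{ and } o\in\A.
\end{equation}
Our lower bounds hold for every choice of the $\mathbf U_o$. Our constructions use the $\mathbf U_o$ that reads the first $I$ neurons. The results are therefore the same whether the $\mathbf U_o$ are optimized or fixed in this way in advance. The regularized cross-entropy loss is treated in Corollary \ref{cor:few}.

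By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\En\ge(L+1)\Big(\prod_{o=0}^LF_o^2\Big)^{1/(L+1)}.
\end{equation}
Since $\sigma$ is positively homogeneous, one can rescale the features, weights and biases to get equality in \eqref{eq:amgm}. This leaves $f_L$ and the product unchanged and multiplies each $h_o$ by a positive scalar. We call it \emph{balancing}.

\subsection{NC Solutions}
In the NC solution of \cite{xu}, the feature of $s$ is a signed sum of $I$ orthogonal vectors of equal length. We allow a shift and a sizeable error.

\begin{definition}\label{def:nc}
A layer $o\in\{0,\ldots,L-1\}$ is \emph{collapsed} if there are $a>0$, a vector $\bar h$ and a matrix $\mathbf Q$ with $I$ orthonormal columns such that
\begin{equation}\label{eq:nc}
\E\|h_o(s)-\bar h-a\mathbf Qs\|^2\le a^2I/4.
\end{equation}
We call $a$ its amplitude. The layer is \emph{exactly collapsed} if the left side can be made zero.
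\end{definition}

\begin{remark}\label{rem:pam}
If all layers are exactly collapsed, with amplitudes $a_o$ and $a_L=1$, comparing variances gives $F_0^2\ge Ia_0^2$ and $F_o^2\ge Ia_o^2/a_{o-1}^2$. Thus $\En\ge(L+1)I$ by \eqref{eq:amgm}, and identity layers attain this value. For $\A=\{L\}$ and $I\ge2$, it is beaten as soon as $L\ge5$. Encode two bits by $x\in\{\pm1,\pm3\}$, copy $x$ through $L-2$ layers, and output $\sigma(x)-\sigma(-x)$ and $\sigma(x)+\sigma(-x)-2$. The product in \eqref{eq:amgm} is $5\cdot2\cdot4=40$, which is less than $2^{L+1}$. After balancing, these two bits cost less than $2(L+1)$.
\end{remark}

\subsection{The Optimal Energy}
Let $m=\min\A$ be the first supervised layer. Let $\nu$ be the number of intervals $[2^j,2^{j+1})$, $j\ge0$, that meet $\A$. Finally, set
\begin{equation}\label{eq:nk}
n=\min\{d,\lceil I/m\rceil\},\qquad k=I/n.
\end{equation}

\begin{theorem}\label{thm:law}
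Suppose that $m\ge2$ or $d\ge I$. Then
\begin{equation}\label{eq:law}
c\Big(\nu I+L+mn\,16^{\frac{k-\log_2k}{m+1}}\Big)\le\En^*\le C\Big(\nu I+L+mn\,16^{\frac{k}{m+1}}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:law}.
\end{proof}

\begin{remark}
The two sides of \eqref{eq:law} agree up to a constant whenever $m\ge\log_2(I/d)$. If $d\ge I/m$ and $L\le I$, the law reads $\En^*=\Theta(\nu I)$. Without DS the energy per bit is then bounded independently of the depth, and with DS at every layer it is $\Theta(\log L)$. If $d$ is much smaller than $I/m$, the energy is exponential in $I/(d(m+1))$. So the critical feature dimension is $I/m$, in place of the value $I$ required by a linear classifier.
\end{remark}

\subsection{The Price of Collapse}
For $0\le o_1<\cdots<o_J\le L-1$, put $o_0=-1$ and $o_{J+1}=L$, and define
\begin{equation}
p_j=\frac{o_j-o_{j-1}}{L+1},\qquad H=-\sum_{j=1}^{J+1}p_j\ln p_j.
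\end{equation}
Let ${\rm CE}_o=\frac1I\sum_i\E\ln(1+e^{-s_if_{o,i}})$ be the cross-entropy loss at layer $o$.

\begin{theorem}\label{thm:price}
Suppose that the layers $o_1,\ldots,o_J$ are collapsed, and that the output has margin at least $1$ or satisfies ${\rm CE}_L\le1/16$. Then $\En\ge cIe^H$. Conversely, if $L\le I\le d$, some network with output margin $1$ and $\En\le CIe^H$ is exactly collapsed at these layers.
\end{theorem}
\begin{proof}
See Appendix \ref{app:price}.
\end{proof}

\begin{corollary}\label{cor:few}
Let $L\le I\le d$, and let $\A$ be arbitrary.
\begin{itemize}[leftmargin=15pt]
\item[1)] A feasible point of \eqref{eq:problem} with $\En\le A\En^*$ has at most $(L+1)\ln(CA\nu)/\ln(L+1)$ collapsed layers.
\item[2)] Let $0<\lambda\le1$ and $\gamma=\ln(eL/\lambda)$, and suppose that $\lambda\nu\gamma^2\le c$. A network at which $\sum_{o\in\A}{\rm CE}_o+\lambda\En/I$ is at most twice its infimum has at most $(L+1)\ln(C\nu\gamma^2)/\ln(L+1)$ collapsed layers.
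\end{itemize}
\end{corollary}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\begin{remark}
Since $\nu\le\log_2(2L)$, the collapsed fraction is $O(\log\log L/\log L)$ when $A$ is bounded in 1), or when $1/\lambda$ is polynomial in $L$ in 2). Without DS, part 1) gives $O(L/\log L)$ collapsed layers. This order is attained within a constant factor of the optimal energy, because collapsing the last $\lfloor L/\ln(L+1)\rfloor$ layers keeps $H$ bounded. Collapse is thus cheap near the output, where the classifiers of \cite{xu} are placed. Adding classifiers at all depths does not extend it through the network, and so does not by itself give FL clients a common collapsed representation.
\end{remark}

\section{A B\'ezout Inequality for ReLU Networks}\label{sec:bezout}
This section supplies the exponential term in the lower bound of \eqref{eq:law}. A network that separates closely spaced features must magnify them, and it must also fold the feature space many times. The next theorem shows that folding has a cost of its own.

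\subsection{The Inequality}
Let $f:\R^n\to\R^n$ be a network of the form \eqref{eq:net}. A point is \emph{regular} if no hidden pre-activation vanishes there and $\det Df\ne0$. Let $e_n(\W)$ be the sum of the squares of all $n\times n$ minors of $\W$.

\begin{theorem}\label{thm:bezout}
For all widths, all biases and every $y\in\R^n$,
\begin{equation}\label{eq:bezout}
\sum_{x\ {\rm regular},\ f(x)=y}|\det Df(x)|\le\prod_{o=1}^L\sqrt{e_n(\W_o)}.
\end{equation}
Equality is attained, with a nonzero value, for every $n$ and $L$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:bezout}.
\end{proof}

The right side of \eqref{eq:bezout} is an easy bound for a single Jacobian determinant. The theorem says that all preimages of a point share that one budget.

\subsection{Narrow Features}
\begin{theorem}\label{thm:narrow}
There is a universal constant $C_1\ge1$ with the following property. If the output of \eqref{eq:net} has margin at least $1$ on all labels and $k=I/d\ge C_1L$, then
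\begin{equation}\label{eq:narrow}
\prod_{o=0}^LF_o^2\ge\Big(\frac d{C_1}\Big)^{L+1}\frac{16^k}{k^3}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:narrow}.
\end{proof}

\subsection{Application to Signal Detection}
Regard $\{h_0(s)\}$ as a constellation on $d/2$ subcarriers, carrying an integer number $k$ of bits per real dimension with average power at most $1$ per dimension. Consider a ReLU detector of depth $L\ge2$ with margin $1$ on the noiseless symbols, and let $k\ge C_1L$. Theorem \ref{thm:narrow} gives
\begin{equation}
\prod_{o=1}^L\frac{\|\W_o\|^2}{d}\ge C_1^{-L-1}k^{-3}16^k.
\end{equation}
By Lemma \ref{lem:modem} below, square quadrature amplitude modulation achieves a product of at most $16^{k+1}$. At any fixed depth the product therefore grows by $12$ dB per bit, twice the $6$ dB that the minimum distance requires. Neither extra width nor a learned constellation improves this slope.

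\section{Conclusion}\label{sec:conc}
We have found the order of the optimal energy of deep supervised multi-binary classification, together with the price of collapse at any set of layers. In deep networks, modulation is cheaper than the hypercube, and DS with NC weights raises the optimal energy by at most a logarithmic factor, which is too little to reverse this preference. The results concern near-minimizers and make no claim about training dynamics. The sharp constants in \eqref{eq:law} remain open, as does the exact optimality of NC for $L=2,3,4$.

\appendices
\section{Proofs for Section \ref{sec:model}}

\subsection{Useful Lemmas}
As there are finitely many labels, a large bias keeps a neuron active on all of them, and the next bias removes the shift. A hidden layer can therefore implement any linear map at the cost of its squared norm. We use this without further mention.

\begin{lemma}\label{lem:modem}
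Let $n$ and $k$ be positive integers with $nk\ge I$. There is $\mathbf P\in\R^{n\times I}$ with $\|\mathbf P\|^2=\E\|\mathbf Ps\|^2\le n$ and the following property. For every $A>0$, some network with one hidden layer maps $A\mathbf Ps$ to $s$ for all $s$, and each of its two weight matrices has squared norm at most $n4^{k+1}/A$.
\end{lemma}
\begin{proof}
Split the bits into $n$ groups of size at most $k$. It suffices to treat one group of size $k$. Its symbol $\sum_{j=1}^k2^{-j}s_j$ takes $2^k$ values $y_r$ with spacing $2^{1-k}$. Interpolate the labels linearly between these values, and extend by constants on both sides. The interpolant is a constant plus $\sum_rv_r\sigma(x-y_r)$, where each $v_r\in\R^k$ is a difference of consecutive slopes.

In increasing order of the symbols, the labels run through a binary counter, which flips at most $2^{k+1}$ bits in total. The norms of the slopes hence sum to at most $2^{k-1}\cdot2\cdot2^{k+1}$, so that $\sum_r\|v_r\|\le4^{k+1}$. For the input $Ax$ and each $v_r\neq0$, use a neuron with incoming weight $\alpha_r=(\|v_r\|/A)^{1/2}$, bias $-\alpha_rAy_r$ and outgoing weights $v_r/(A\alpha_r)$. Both weights have squared norm $\|v_r\|/A$.
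\end{proof}

We call this network a \emph{demodulator}.

\begin{lemma}\label{lem:cover}
There is a universal $c_0\in(0,1)$ with the following property. Let $g$ be a composition of $\ell\ge0$ linear maps $\W_1,\ldots,\W_\ell$ and any number of $1$-Lipschitz maps. If $a>0$ and $\E\|g(x(s))-as\|^2\le a^2I/4$, then
\begin{equation}\label{eq:cover}
\Var(x)\prod_{j=1}^\ell\|\W_j\|^2\ge c_0a^2I\,(c_0I/\ell)^\ell,
\end{equation}
where the last factor is $1$ for $\ell=0$.
\end{lemma}
\begin{proof}
The left side is at least $\Var(g(x))$, which is at least $a^2I/4$ by the triangle inequality. With $c_0\le1/20$, this settles the cases $\ell=0$ and $I\le20$.

In the remaining cases we use Sudakov's inequality \cite[Sec.~7.4]{vershynin}. It gives a universal $C_0$ such that, for every $q>0$, the image of a unit ball under $\W$ is covered by at most $e^{C_0q}$ balls of radius $\|\W\|/\sqrt q$. Take $q=I/(10C_0\ell)$ and apply this at each linear map. The image under $g$ of the ball of radius $2\sqrt{\Var(x)}$ about $\E x$ is then covered by at most $e^{I/10}$ balls of radius
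\[
r=2\sqrt{\Var(x)}\;q^{-\ell/2}\prod_j\|\W_j\|.
\]
By Markov's inequality, at least a quarter of the labels have $x(s)$ in the first ball and also satisfy $\|g(x(s))-as\|^2\le a^2I/2$.

Suppose that $r\le a\sqrt I/10$. Each of these labels then satisfies $\|s-w\|^2\le0.66I$ for one of the centers $aw$. This forces $w\neq0$ and
\[
\langle w,s\rangle\ge(0.34I+\|w\|^2)/2\ge\sqrt{0.34I}\,\|w\|.
\]
For fixed $w$, Hoeffding's inequality bounds the probability of this event by $e^{-0.17I}$. Thus $e^{-0.07I}\ge1/4$, which contradicts $I>20$. Hence $r>a\sqrt I/10$, and \eqref{eq:cover} follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}\label{app:law}
\emph{Upper bound.} We build parallel branches that deliver $s+\mathbf 1$ to the first $I$ neurons of each supervised hidden layer, and $s$ to the output. Each branch ends after the last layer that it serves.

The first branch serves the supervised layers $o\le2m+2$. If $m=1$, then $d\ge I$, and copying $h_0=s$ through at most four layers costs at most $5I$. If $m\ge2$, apply Lemma \ref{lem:modem} with $n$ and $\lceil k\rceil$ from \eqref{eq:nk}, and define $g$ by $g^{m+1}=4^{\lceil k\rceil+1}$. Take $h_0=g\mathbf Ps$, multiply by $g$ in each of the layers $1,\ldots,m-2$, and copy the symbols afterwards. The features and each of these layers cost at most $ng^2$. For each supervised $o\le2m+2$, attach a demodulator with $A=g^{m-1}$ to layer $o-2$. It costs at most $2ng^2$. The total is at most $Cmng^2\le Cmn16^{k/(m+1)}$.

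Next, take a dyadic interval $[M,2M)$ that contains a supervised layer $o\ge2m+3$. Apply Lemma \ref{lem:modem} with $n'=\lceil I/M\rceil$ symbols of at most $M$ bits. Compute them in layer $m+1$ from the copy of $s$ in layer $m$, and multiply by $64$ in every later layer. This costs at most $CMn'$. For each such $o$ in the interval, the amplitude at layer $o-2$ is $64^{o-m-3}\ge8^{o-3}$. The demodulators for all these layers together cost at most
\[
\sum_{o\ge M}2n'4^{M+1}8^{3-o}\le Cn'.
\]
The branch therefore costs at most $C(I+M)$. There are at most $\nu$ such branches, and their values of $M$ sum to at most $2L$. This proves the upper bound.

\emph{Lower bound.} We bound the energy of a feasible network by each of the three terms. First, $\prod_oF_o^2\ge\Var(f_L)\ge I$, so \eqref{eq:amgm} gives $\En\ge L+1$.

Second, let $\clip$ be the projection onto $[-1,1]^I$. For $o\in\A$ we have $\clip(f_o)=s$, and Lemma \ref{lem:cover} gives $\prod_{j=0}^oF_j^2\ge(c_0I/(o+1))^{o+1}$. Apply the inequality of arithmetic and geometric means to the numbers $(j+1)F_j^2$, and use $(o+1)!\ge((o+1)/e)^{o+1}$. This yields
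\begin{equation}\label{eq:carleman}
c_0I\le e\sum_{j=0}^o\frac{j+1}{o+1}F_j^2.
\end{equation}
Select one $o\in\A$ in each of the $\nu$ dyadic intervals, and sum \eqref{eq:carleman} over them. Fix $j$, and let the first selected $o\ge j$, if there is one, lie in $[M,2M)$. Then $j+1\le2M$, and the later selected layers are at least $2M,4M,\ldots$. The fractions that multiply $F_j^2$ thus sum to at most $3$. Hence $\En\ge c_0\nu I/(3e)$.

Third, suppose that $k\le C_1(m+1)$. Since $mn\le I+m$, the last term of \eqref{eq:law} is then at most $C(I+L)$, and we are done. Otherwise $k>m$, so that $n=d$. Apply Theorem \ref{thm:narrow} to the network that computes $f_m$. If $m<L$, this network has $m+1$ matrices, and the last one has $\|\mathbf U_m\|^2=I=kd$. Whether $m<L$ or $m=L$, we obtain
\[
\prod_{o=0}^mF_o^2\ge(cd)^{m+1}16^kk^{-4}.
\]
The inequality of arithmetic and geometric means now gives $\En\ge c(m+1)d\,16^{(k-\log_2k)/(m+1)}$. \qed

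\subsection{Proof of Theorem \ref{thm:price}}\label{app:price}
Put $\ell_j=o_j-o_{j-1}$, and let $\Pi_j$ be the product of the $\ell_j$ numbers $F_o^2$ with $o_{j-1}<o\le o_j$.

\emph{Lower bound.} For real $x$ we have $(1-\clip x)^2\le2(1-x)_+\le4\ln(1+e^{-x})$, where the last step uses $\ln(1+e^{-x})\ge\ln2-x/2$. Either hypothesis on the output therefore gives $\E\|\clip(f_L)-s\|^2\le I/4$.

Let $a_j$ be the amplitude of layer $o_j$, and put $a_0=a_{J+1}=1$. By \eqref{eq:nc}, $\Var(h_{o_j})\le\frac94a_j^2I$. Moreover, the $1$-Lipschitz map $h\mapsto\mathbf Q^T(h-\bar h)$ sends $h_{o_j}$ to $a_js$ with mean squared error at most $a_j^2I/4$. Apply Lemma \ref{lem:cover} from $h_0$ to layer $o_1$, and from layer $o_{j-1}$ to layer $o_j$ for $2\le j\le J+1$. With $c=c_0^2/3$, we obtain
\[
\Pi_j\ge(a_j/a_{j-1})^2(cI/\ell_j)^{\ell_j},\qquad1\le j\le J+1.
\]
The amplitudes cancel in the product over $j$. By \eqref{eq:amgm},
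\[
\En\ge cI(L+1)\prod_j\ell_j^{-p_j}=cIe^H.
\]

\emph{Upper bound.} We arrange that $h_{o_j}$ is a shift of $s$ and that $f_L=s$. If $\ell_j\le2$, use identity maps, with $h_0=s$ when $j=1$. Then $\Pi_j=I^{\ell_j}$. If $\ell_j\ge3$, apply Lemma \ref{lem:modem} with $k=\ell_j$ and $n=\lceil I/\ell_j\rceil$. Here $n\le3I/\ell_j$, because $\ell_j\le2I$. The first factor of the segment forms $\mathbf Ps$, as the free feature when $j=1$. The next $\ell_j-3$ factors copy it, and the last two demodulate it with $A=1$. Then $\Pi_j\le n^{\ell_j}16^{\ell_j+1}$. In both cases $\Pi_j\le(CI/\ell_j)^{\ell_j}$. Balancing preserves exact collapse and gives $\En\le CIe^H$. \qed

\subsection{Proof of Corollary \ref{cor:few}}\label{app:cor}
Let $o_1,\ldots,o_J$ be all the collapsed layers. At least $J$ of the $J+1$ lengths satisfy $\ell_j\le(L+1)/2$. For these,
\[
\Big(\frac{L+1}{\ell_j}\Big)^{\ell_j}\ge\frac{L+1}{\ell_j}\,2^{\ell_j-1}\ge L+1.
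\]
Hence $H\ge J\ln(L+1)/(L+1)$. Under the hypothesis of Theorem \ref{thm:price}, it follows that
\begin{equation}\label{eq:count}
J\le(L+1)\frac{\ln(C\En/I)}{\ln(L+1)}.
\end{equation}
Theorem \ref{thm:law} gives $\En^*\le C\nu I$, which proves 1).

For 2), take a feasible network with energy at most $C\nu I$, and multiply its features and all its biases by $\gamma\ge1$. All margins become at least $\gamma$, and the energy grows by a factor of at most $\gamma^2$. The infimum of the objective is thus at most $Le^{-\gamma}+C\lambda\nu\gamma^2\le C\lambda\nu\gamma^2$. If $c$ is small enough, a network within twice the infimum has ${\rm CE}_L\le1/16$ and $\En\le C\nu\gamma^2I$. Now apply \eqref{eq:count}. \qed

\section{Proofs for Section \ref{sec:bezout}}

\subsection{Useful Lemmas}
For polytopes $K_1,\ldots,K_N\subset\R^N$, the function $\vol(\sum_jt_jK_j)$ is a polynomial in $t_1,\ldots,t_N\ge0$. Let $\MV(K_1,\ldots,K_N)$ be its coefficient of $t_1\cdots t_N$. This mixed volume is nonnegative, and it is monotone and Minkowski additive in each argument. For segments $[0,v_j]$ it equals $|\det(v_1,\ldots,v_N)|$ \cite[Ch.~5]{schneider}.

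\begin{lemma}\label{lem:mv}
Let $y_1,\ldots,y_w$ and $z_1,\ldots,z_N$ be affine functions on $\R^N$, where $w\le N$. Consider the system
\[
y_j-\sigma(z_j)=0\quad(j\le w),\qquad z_j=0\quad(j>w).
\]
Let $\mathcal Z$ be the set of solutions $v$ at which $z_1,\ldots,z_w$ are nonzero and the Jacobian determinant $J(v)$ of the system is nonzero. Then
\begin{equation}\label{eq:mv}
\sum_{v\in\mathcal Z}|J(v)|\le\sum_{T\subseteq\{1,\ldots,w\}}|\det\mathbf G_T|,
\end{equation}
where row $j$ of $\mathbf G_T$ is $\nabla z_j$ if $j\in T$ or $j>w$, and is $\nabla y_j$ otherwise.
\end{lemma}
\begin{proof}
Define the convex functions
\[
\varphi_j=\max\{0,-y_j,z_j-y_j\}\quad(j\le w),\qquad\varphi_j=\max\{0,z_j\}\quad(j>w).
\]
Let $\Delta_j$ be the convex hull of the gradients of the affine functions in the maximum.

For $t_1,\ldots,t_N>0$, the function $\varphi=\sum_jt_j\varphi_j$ is a maximum of finitely many affine functions. Its subdifferentials $\partial\varphi(v)=\sum_jt_j\partial\varphi_j(v)$ take finitely many values and cover $\sum_jt_j\Delta_j$. If $p$ is an interior point of $\partial\varphi(v)$, then $v$ is the unique minimizer of $\varphi-\langle p,\cdot\rangle$, so $p$ lies in the subdifferential at no other point. The set $\mathcal V$ of points with a full-dimensional subdifferential is therefore finite. It does not depend on $t$, and
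\[
\vol\Big(\sum_jt_j\Delta_j\Big)=\sum_{v\in\mathcal V}\vol\Big(\sum_jt_j\partial\varphi_j(v)\Big).
\]
Comparing coefficients gives
\[
\MV(\Delta_1,\ldots,\Delta_N)=\sum_{v\in\mathcal V}\MV(\partial\varphi_1(v),\ldots,\partial\varphi_N(v)).
\]

Let $v\in\mathcal Z$. For $j\le w$, the set $\partial\varphi_j(v)$ is $[0,-\nabla y_j]$ if $z_j(v)<0$, and it is $[0,\nabla z_j-\nabla y_j]$ if $z_j(v)>0$. For $j>w$ it is $[0,\nabla z_j]$. Thus $v\in\mathcal V$, and its term equals $|J(v)|$. All other terms are nonnegative, so the left side of \eqref{eq:mv} is at most $\MV(\Delta_1,\ldots,\Delta_N)$.

Finally, for $j\le w$ the triangle $\Delta_j$ lies in the parallelogram $[0,-\nabla y_j]+[0,\nabla z_j]$. Monotonicity and additivity give \eqref{eq:mv}.
\end{proof}

We write $\W[S,T]$ for the minor with rows $S$ and columns $T$. It is $0$ if $|S|\ne|T|$, and it is $1$ if both sets are empty. We also write $a^S=\prod_{j\in S}a_j$.

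\begin{lemma}\label{lem:transfer}
Suppose that the columns of $\widehat\W$ are split into two groups, the second of size $d$. Let $a\ge0$ be a vector indexed by the rows, and let $p\ge0$ be a function on subsets of the first group. For sets $S$ and $T'$ of rows, put
\[
q(S)=\sum_{T,B}\big|\widehat\W[S,T\cup B]\big|\,p(T),\qquad p'(T')=\sum_{S\supseteq T'}a^{S\setminus T'}q(S),
\]
where $T$ and $B$ range over the subsets of the two groups. Then $\|p'\|^2\le2^de^{\|a\|^2+2\|\widehat\W\|^2}\|p\|^2$.
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives $p'(T')^2\le\prod_j(1+a_j^2)\sum_{S\supseteq T'}q(S)^2$. Summing over $T'$ gives $\|p'\|^2\le e^{\|a\|^2}\sum_S2^{|S|}q(S)^2$. Likewise, $q(S)^2\le2^d\|p\|^2\sum_{T,B}\widehat\W[S,T\cup B]^2$. By the Cauchy--Binet formula,
\[
\sum_{S,T,B}2^{|S|}\widehat\W[S,T\cup B]^2=\det(\Id+2\widehat\W\widehat\W^T)\le e^{2\|\widehat\W\|^2}.\qedhere
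\]
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\mathbf M$ be a matrix with row norms $r_j$, let $g$ be a standard Gaussian vector, and put $a_j=(|(\mathbf Mg)_j|+r_j)/2$. For a set $K$ of rows, let $\Lambda_K$ consist of the $\eta\in\R^K$ for which some $v$ with $\|v\|\le\rho$ satisfies $|\eta_j|\le|(\mathbf Mv)_j|$ for all $j\in K$. Then
\[
\vol(\Lambda_K)\le e^{5|K|+\rho^2/2}\,\E\,a^K.
\]
If the spectral norm of $\mathbf M$ is at most $1$, then also $\E e^{\|a\|^2/2}\le e^{\|\mathbf M\|^2}$.
\end{lemma}
\begin{proof}
We may assume that $r_j>0$ on $K$, since otherwise the volume is zero. Take $\eta\in\Lambda_K$ and a corresponding $v$. We have
\[
|\eta_j|/a_j\le2+2|(\mathbf M(g-v))_j|/r_j.
\]
If $g$ had the law $N(v,\Id)$, the right side would have mean at most $4$. This law has relative entropy $\|v\|^2/2$ with respect to the standard one. A change of measure and Jensen's inequality therefore give
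\[
\E\exp\Big(-\sum_{j\in K}|\eta_j|/a_j\Big)\ge e^{-4|K|-\rho^2/2}.
\]
The integral of the left side over $\eta\in\R^K$ is $2^{|K|}\E a^K$, which proves the first claim.

For the second claim, use $\|a\|^2\le(\|\mathbf Mg\|^2+\|\mathbf M\|^2)/2$ together with
\[
\E e^{\|\mathbf Mg\|^2/4}=\det(\Id-\mathbf M^T\mathbf M/2)^{-1/2}\le e^{\|\mathbf M\|^2/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:bezout}}\label{app:bezout}
Treat the input and all hidden activations as independent unknowns. Apply Lemma \ref{lem:mv} to the equations of the hidden neurons and the $n$ output equations. The hidden block of the Jacobian is unit triangular, so its Schur complement shows that $|J|=|\det Df|$.

Let $T_o$ be the part of $T$ in hidden layer $o$, and put $T_0=T_L=\{1,\ldots,n\}$. The pre-activations of layer $o$ depend only on the unknowns of layer $o-1$. After removing the coordinate rows $\nabla y_j$ and their columns, $\mathbf G_T$ is thus block diagonal, and
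\[
|\det\mathbf G_T|=\prod_{o=1}^L|\W_o[T_o,T_{o-1}]|.
\]
The sum over $T$ is the product of the $L$ matrices of absolute $n\times n$ minors. It is at most the product of their Frobenius norms, which proves \eqref{eq:bezout}.

For equality, the case $L=1$ is clear. For $n=1$ and $L\ge2$, let $x_0=x$, $x_j=\sigma(x_{j-1})+\sigma(-x_{j-1})-2^{-j}$ and $f=x_{L-1}$. There are $2^{L-1}$ regular zeros, each with slope $\pm1$. The product of the norms is $\sqrt2\cdot2^{L-2}\cdot\sqrt2=2^{L-1}$. For general $n$, take $n$ parallel copies. Each block has rank one, so both sides are raised to the power $n$. \qed

\subsection{Proof of Theorem \ref{thm:narrow}}\label{app:narrow}
We associate with each label a family of piecewise affine minimization problems, whose parameters fill a unit cube. Each problem is solved at a vertex. The volume of the parameters that lead to a given vertex is controlled by a Jacobian determinant, and Lemma \ref{lem:mv} bounds the sum of these determinants.

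\emph{Step 1: normalization.} Put $D=dL$ and $\gamma=k^{3/2}$. All $F_o$ are positive, because the output depends on $s$. By homogeneity, rescale the network so that $\|\W_o\|^2=d/4$ for all $o$ and the margin is at least $2\gamma$. In terms of the original norms, the features now have root mean square
\begin{equation}\label{eq:R}
R=2\gamma(d/4)^{-L/2}\prod_{o=0}^LF_o.
\end{equation}
Let $t=\max\{1,(R/\sqrt d)^{1/2}\}$. We shall prove, using only $k\ge L$, that
\begin{equation}\label{eq:goal}
2^I\le e^{CD}t^d.
\end{equation}
This says that $t\ge2^ke^{-CL}$. If $C_1$ is large and $k\ge C_1L$, then $t>1$, and hence $R\ge\sqrt d\,4^ke^{-2CL}$. Together with \eqref{eq:R}, this gives \eqref{eq:narrow}.

\emph{Step 2: additional inputs.} Add unconnected neurons so that each hidden width is at least $d$. For $1\le o<L$, let the columns of $\mathbf V_o$ be $d$ orthonormal leading right singular vectors of $\W_{o+1}$. The remaining singular values of $\W_{o+1}$ are at most $1/2$. For $u=(u_0,\ldots,u_{L-1})\in\R^D$, define
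\begin{equation}\label{eq:aug}
z_1=t\W_1u_0+b_1,\qquad z_{o+1}=\W_{o+1}\big(\sigma(z_o)+\mathbf V_ou_o\big)+b_{o+1}.
\end{equation}
At $u^s=(h_0(s)/t,0,\ldots,0)$, the vector $z_L$ is the output for $s$. Call $s$ \emph{good} if $\|h_0(s)\|\le2R$. At least half of the labels are good, and they satisfy $\|u^s\|\le2t\sqrt d$.

For a point $u$, let $K(u)$ consist of the hidden neurons with $z_j=0$ and the outputs with $|z_j|=\gamma$. Let $B(u)$ be the set of non-integer coordinates of $u$. We compute gradients with the activation pattern at $u$ frozen, and with the hidden neurons of $K(u)$ switched off. By a small perturbation of the biases, which keeps the margin at least $\gamma$, we may assume the following.
\begin{itemize}[leftmargin=22pt]
\item[(G)] At every $u$, the gradients $\nabla z_j$, $j\in K(u)$, together with the coordinate vectors outside $B(u)$, are linearly independent.
\end{itemize}
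Indeed, for a frozen pattern, the vector of all pre-activations is a linear function of $u$ plus a unit triangular matrix times the bias vector. A dependent family of the equations in question is therefore consistent only when the bias vector lies in a certain hyperplane. There are countably many such families.

\emph{Step 3: the minimization problems.} Let $\psi$ interpolate $x^2/2$ linearly between the integers. Then $0\le\psi(x)-x^2/2\le1/8$, and every subgradient of $\psi$ at $x$ is within $1/2$ of $x$. For a good $s$ and $\xi\in u^s+[-\frac12,\frac12]^D$, minimize
\begin{equation}\label{eq:aux}
\Psi(u)-\langle\xi,u\rangle+k^{-1/2}\sum_{i=1}^I\sigma\big(\gamma-s_iz_{L,i}(u)\big),
\end{equation}
where $\Psi$ is the sum of $\psi$ over the $D$ coordinates.

The integer grid, the signs of the hidden pre-activations and the positions of the outputs relative to $\pm\gamma$ cut $\R^D$ into compact polytopes. The function \eqref{eq:aux} is coercive and is affine on each of them. Its minimum is therefore attained at a vertex $u$. At least $D$ constraints are tight there, so (G) gives $|K(u)|=|B(u)|\le D$ and
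\[
J(u):=\big|\det(\partial z_{K(u)}/\partial u_{B(u)})\big|>0.
\]

The last term of \eqref{eq:aux} vanishes at $u^s$. Comparing the values at $u$ and $u^s$ gives
\begin{equation}\label{eq:compare}
\tfrac12\|u-\xi\|^2+k^{-1/2}\sum_i\sigma(\gamma-s_iz_{L,i}(u))\le D/4.
\end{equation}
This has two consequences. First, $\|u-u^s\|\le2\sqrt D$, so that
\begin{equation}\label{eq:region}
\|u_0\|\le4t\sqrt D,\qquad\|(u_1,\ldots,u_{L-1})\|\le2\sqrt D.
\end{equation}
Second, at most $r=D/(4k)$ indices have $s_iz_{L,i}(u)\le0$. A given vertex thus arises from at most $(eI/r)^r\le(4ek^2)^{D/(4k)}\le e^D$ labels.

\emph{Step 4: the multipliers.} At the minimizer $u$ there are $\omega\in\partial\Psi(u)$ and vectors $\eta_o$, $\zeta_o$ satisfying the backpropagation equations
\begin{equation}\label{eq:kkt}
\begin{aligned}
&\eta_{L,i}\in-k^{-1/2}s_i\,\partial\sigma(\gamma-s_iz_{L,i}),&&\zeta_o=\W_{o+1}^T\eta_{o+1}\quad(0\le o<L),\\
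&\eta_{o,j}\in\zeta_{o,j}\,\partial\sigma(z_{o,j}),&&\xi_o-\omega_o=\mathbf V_o^T\zeta_o\quad(1\le o<L),
\end{aligned}
\end{equation}
and $\xi_0-\omega_0=t\zeta_0$. To see this, mollify $\sigma$ and $\psi$, and add the squared distance from $u$ to the objective. The minimizers of the smooth problems converge to $u$ and satisfy the chain rule. Along a subsequence, the derivatives of the mollified functions at these minimizers converge to subgradients, which gives \eqref{eq:kkt}.

By \eqref{eq:compare}, $\|\xi-\omega\|^2\le2D$. Also $\|\eta_L\|^2\le I/k=d$. For $1\le o<L$, the choice of $\mathbf V_o$ gives
\[
\|\eta_o\|^2\le\|\zeta_o\|^2\le\|\xi_o-\omega_o\|^2+\tfrac14\|\eta_{o+1}\|^2.
\]
Summing yields $\sum_{o=1}^L\|\eta_o\|^2\le4D$. Now write $\zeta_o=\mathbf M_ov_o$, where
\[
\mathbf M_o=\big[\mathbf V_o,\ (\Id-\mathbf V_o\mathbf V_o^T)\W_{o+1}^T\big],\qquad v_o=(\xi_o-\omega_o,\ \eta_{o+1}).
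\]
Let $\mathbf M$ be block diagonal with blocks $\mathbf M_1,\ldots,\mathbf M_{L-1}$, and let $v=(v_1,\ldots,v_{L-1})$. The matrix $\mathbf M$ depends only on the weights. The two parts of each block have orthogonal ranges, so its spectral norm is at most $1$, and $\|\mathbf M\|^2\le2D$. Moreover $\|v\|^2\le6D$, and $|\eta_j|\le|(\mathbf Mv)_j|$ for every hidden neuron $j$.

Define $a_j$ as in Lemma \ref{lem:gauss} for the hidden neurons, and put $a_j=k^{-1/2}$ for the outputs. That lemma gives
\begin{equation}\label{eq:amoment}
\E e^{\|a\|^2/2}\le e^{3D}.
\end{equation}
With $\rho^2=6D$, it also shows that the restriction $\eta_K$, for $K=K(u)$, lies in a set that depends only on $K$ and has volume at most $e^{8D}\E a^K$. Here each output in $K$ contributes an interval of length $2a_j$.

Fix $u$ and $s$, and write $B=B(u)$. The coordinates $\omega_B$ are determined by $u$, and the remaining coordinates of $\omega$ lie in a unit cube. Outside $K$, all subgradients of $\sigma$ in \eqref{eq:kkt} are determined. As backpropagation is linear,
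\[
\xi=\omega+\sum_{j\in K}\eta_j\nabla z_j+\text{a vector determined by }(u,s).
\]
This affine map from $(\eta_K,\omega_{B^c})$ to $\xi$ has determinant $\pm J(u)$. The parameters $\xi$ that lead from $s$ to $u$ therefore lie in a set of volume at most $e^{8D}J(u)\E a^{K(u)}$. For each good $s$, these sets cover a unit cube. Summing over $s$ and using Step 3, we get
\begin{equation}\label{eq:sum}
2^{I-1}\le e^{9D}\,\E\sum_uJ(u)\,a^{K(u)},
\end{equation}
where $u$ ranges over the vertices that satisfy \eqref{eq:region}.

\emph{Step 5: summing over the vertices.} Group the vertices according to $B$, the integer coordinates $u_{B^c}$, the set $K$ and the signs of the outputs in $K$. Subscripts on $B$, $K$ and $T$ will denote their parts in each layer.

Given $K$, there are at most $2^D$ choices of signs. To count the integer coordinates, note that $\sum_{x\in\mathbb Z}e^{-x^2/t^2}\le3t$ for $t\ge1$. The number of points in $\mathbb Z^q$ with norm at most $4t\sqrt D$ is hence at most $e^{16D}(3t)^q$. Apply this to $u_0$, and apply it with $t=1$ to the other blocks. Given $B$, there are then at most $e^{CD}t^{d-|B_0|}$ choices of $u_{B^c}$.

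Within one group, take as unknowns $u_B$ and the activations of the hidden neurons outside $K$. Set the activations of the hidden neurons in $K$ to zero. The vertices of the group solve the ReLU equations outside $K$ and the $|K|$ affine equations $z_j=0$ or $z_j=\pm\gamma$. They belong to the set $\mathcal Z$ of Lemma \ref{lem:mv}, with absolute Jacobian determinant $J(u)$, by the Schur complement used in Appendix \ref{app:bezout}.

Put $\widehat\W_1=\W_1$ and $\widehat\W_o=[\W_o,\W_o\mathbf V_{o-1}]$ for $o\ge2$, so that $\|\widehat\W_o\|^2\le d/2$. By \eqref{eq:aug}, the determinants in \eqref{eq:mv} again factor over the layers. Thus
\[
\sum_{u\text{ in the group}}J(u)\le t^{|B_0|}\sum_T\prod_{o=1}^L\big|\widehat\W_o[T_o\cup K_o,\ T_{o-1}\cup B_{o-1}]\big|,
\]
where $T$ ranges over the sets of hidden neurons disjoint from $K$, and $T_0=T_L=\emptyset$. The powers $t^{d-|B_0|}$ and $t^{|B_0|}$ combine, and we obtain
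\[
\sum_uJ(u)a^{K(u)}\le e^{CD}t^dZ,\qquad Z=\sum_{B,K,T}\prod_{o=1}^La^{K_o}\big|\widehat\W_o[T_o\cup K_o,\ T_{o-1}\cup B_{o-1}]\big|.
\]

Start from $p_0(\emptyset)=1$, and apply the transformation of Lemma \ref{lem:transfer} with $\widehat\W_1,\ldots,\widehat\W_L$ in turn. Its set $S$ plays the role of $T_o\cup K_o$. This produces functions $p_1,\ldots,p_L$ with $Z=p_L(\emptyset)$. The lemma gives
\[
Z\le\|p_L\|\le(2e)^{D/2}e^{\|a\|^2/2}.
\]
Substituting into \eqref{eq:sum} and using \eqref{eq:amoment} proves \eqref{eq:goal}. \qed

\end{document}
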